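# How Many Changepoints Make the Marginalised Posterior Easy to Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginalising the changepoints of a time-series model gives a smooth posterior, but this posterior can have many modes. Lim, Che, Lee and Yang conjectured that the barriers between the modes become lower as the number $m$ of segments grows. We prove a quantitative form of their conjecture. Under local regularity conditions, the Poincaré constant of the marginalised posterior is polynomial in the length $n$ of the series and in the Bayes factor for adding two changepoints. The bound holds for each individual data set, and it gives convergence guarantees for Gibbs sampling and Hamiltonian Monte Carlo. For bounded signals in Gaussian noise, we determine the worst-case size of the barriers. Mixing takes polynomial time whenever the signal has at most $m$ pieces, however small or close its jumps are. With $m+1$ pieces, the worst-case Poincaré constant is $\exp(\Theta(n/m))$. For signals of total variation $V\le m$, it is $\exp(\Theta(nV^2/m^3))$. Both rates hold up to factors polynomial in $n$.

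## 1 Introduction

A changepoint model divides a time series into segments and gives each segment its own parameter. Because the segment boundaries are discrete, gradient-based samplers such as Hamiltonian Monte Carlo (HMC) are run after the boundaries have been summed out. Lim et al. (2020) showed how to differentiate through this sum in $\mathcal O(mn)$ time, for $n$ time steps and $m$ segments. Their result bounds the cost of one iteration, but not the number of iterations.

Their experiments show that this number depends strongly on $m$. On well-log data, HMC converged with $m=13$ and became trapped with $m=6$. They suggested that increasing $m$ lowers the barriers between modes, and recommended using enough changepoints.

In this paper, we determine what "enough" means. Let $\mathrm{BF}_r$ be the Bayes factor of the model with $r+2$ segments against the model with $r$ segments. Our main theorem bounds the relaxation time of the $m$-segment posterior by
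$$\mathrm{poly}(n,\kappa)\cdot\min_{r\le m}\,(1+\mathrm{BF}_r)^4 .$$
Here $\kappa$ is a local regularity constant, which is polynomial in $n$ in our examples. The theorem does not assume that the model is correct, that the changepoints are separated, or that the posterior concentrates. The degree of the polynomial does not depend on $m$. So a high barrier can exist only when the data give overwhelming evidence for more changepoints. For the Gaussian mean model, we also prove matching upper and lower bounds on the barriers, and locate the worst-case threshold at exactly the true number of segments.

The main difficulty is that the number of changepoints is conserved. One would like to turn a segmentation into another by rewriting it from left to right, but the intermediate segmentations may then have far too many or far too few changepoints. We rewrite at two places at once, so that one place releases a changepoint whenever the other needs one. The mountain-climbing theorem shows that the two can always be synchronised.

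We prove the Bayes-factor bound in §2 and apply it to HMC in §3. The sharp rates are in §4, and earlier work is discussed in §5. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

## 2 Bayes-Factor Bound

Fix $n\ge3$ and data $x_{1:n}$. We use the model of Lim et al. with independent segment parameters. Its ingredients are as follows.

- The parameters $z_1,\dots,z_m\in\mathcal Z\subseteq\mathbb R^d$ are independent with prior density $p$.
- The changepoints $0=\tau_0<\dots<\tau_m=n$ have prior probability $W_m^{-1}\prod_{i=1}^{m-1}w_{\tau_i}$, for given positive weights $w_t$.
- Step $j$ of the $i$-th segment has likelihood $p_j(z_i)\triangleq P(x_j\mid x_{1:j-1},z_i)>0$.

For a non-empty interval $I$ of time steps, let
$$L_I(z)\triangleq\prod_{j\in I}p_j(z),\qquad g(I)\triangleq\int p(z)L_I(z)\,dz,\qquad \pi_I\triangleq \frac{p\,L_I}{g(I)}.$$
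We identify changepoints with the set $S=\{\tau_1,\dots,\tau_{m-1}\}\subseteq\{1,\dots,n-1\}$, whose segments are $I_i=(\tau_{i-1},\tau_i]$. Define
$$F(S)\triangleq\prod_{t\in S}w_t\prod_i g(I_i),\qquad Z_m\triangleq\sum_{|S|=m-1}F(S),\qquad \pi_S\triangleq\bigotimes_i\pi_{I_i}.$$
In particular, $Z_m=0$ for $m>n$. The posterior of the changepoints is $\mu_m(S)=F(S)/Z_m$, and the *marginalised posterior* of $z_{1:m}$ is
$$\pi_m=\sum_{|S|=m-1}\mu_m(S)\,\pi_S .$$
The model evidence is $P_m\triangleq Z_m/W_m$. We put $\mathrm{BF}_m\triangleq P_{m+2}/P_m$ for $m\le n-2$.

Let $\kappa\ge1$ be a number such that, for all intervals $I$, all steps $j\notin I$ adjacent to $I$, and all $t$,
$$\sup_z L_I(z)\le\kappa\, g(I),\qquad g(I)\sup_z p_j(z)\le\kappa\, g(I\cup\{j\}),\qquad \kappa^{-1}\le w_t\le\kappa. \tag{1}$$
The first condition bounds the Occam factor of one segment. The second bounds the surprise caused by one observation.

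We measure barriers by the least constants $C_P(\pi_m)$ and $T_m$ such that
$$\mathrm{Var}_{\pi_m}f\le C_P(\pi_m)\int|\nabla f|^2d\pi_m,\qquad \mathrm{Var}_{\pi_m}f\le T_m\sum_S\mu_m(S)\,\mathrm{Var}_{\pi_S}f$$
for all square-integrable $f$, taken to be locally Lipschitz in the first inequality. The Poincaré constant $C_P(\pi_m)$ is the relaxation time of the Langevin diffusion for $\pi_m$. The constant $T_m$ is the relaxation time of the Gibbs sampler that alternately draws $S$ given $z_{1:m}$ and $z_{1:m}$ given $S$. Since Poincaré inequalities tensorise,
$$C_P(\pi_m)\le\chi\,T_m,\qquad\text{where }\chi\triangleq\max_I C_P(\pi_I). \tag{2}$$
Neither $\kappa$ nor $\chi$ involves $m$. The Appendix bounds them for Gaussian models.

We write $S+t$ and $S-t$ for adding and deleting a point, and $S_{<t}$ for the points of $S$ below $t$, with similar notation for the other inequalities. For $t\notin S$, the conditions in (1) give
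$$F(S)\le\kappa^2F(S+t),\qquad\text{and}\qquad F(S+t)\le\kappa^2F(S)\ \text{ if }t+1\in S. \tag{3}$$
The first inequality holds because $g(I\cup J)\le g(I)\sup L_J\le\kappa\, g(I)g(J)$ for adjacent intervals $I,J$. The second holds because $g(I)g(\{j\})\le g(I)\sup p_j\le\kappa\, g(I\cup\{j\})$.

Our basic operation exchanges parts of two segmentations. Let $A,B\subseteq\{1,\dots,n-1\}$, and let $0\le s\le t\le e\le n$ be integers, called *cuts*. Put $Q=\{s,t,e\}\setminus\{0,n\}$. The corresponding *hybrid* of $A$ and $B$ is
$$H[s,t,e]\triangleq Q\cup B_{<s}\cup\big(A\cap(s,t)\big)\cup\big(B\cap(t,e)\big)\cup A_{>e}.$$
Its *complement* $H^*$ is given by the same formula with $A$ and $B$ interchanged. Its *cost* is $|Q\setminus A|+|Q\setminus B|$. We abbreviate $H[s,s,s]$ to $H[s]$ and regard it as having one cut. Thus $H[0]=A$ and $H[n]=B$.

**Proposition 1.** *If a hybrid $H$ has cost $q$, then*
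$$|H|+|H^*|=|A|+|B|+q,\qquad F(A)F(B)\le\kappa^{2q}F(H)F(H^*).$$
*Moreover, $H$, $H^*$ and the cuts determine $A\cup Q$ and $B\cup Q$.*

*Proof.* The pair $(H,H^*)$ arises from $(A\cup Q,B\cup Q)$ by exchanging the parts between certain common changepoints. The exchange is invertible. It preserves the combined multiset of changepoints and the combined multiset of segments. Hence $F(H)F(H^*)=F(A\cup Q)F(B\cup Q)$, and (3) gives the inequality. ∎

A first consequence is that, once two extra changepoints give little gain, so does every later changepoint.

**Proposition 2.** *If $1\le r\le m\le n$ and $r\le n-2$, then $Z_{m+1}/Z_m\le n\kappa^2Z_{r+2}/Z_r\le n^3\kappa^4\,\mathrm{BF}_r$.*

*Proof.* The second inequality follows from $W_{r+2}\le(n\kappa)^2W_r$.

For the first, suppose that $m=r$. Add to each $r$-set its smallest missing point. This map is at most $n$-to-one, so (3) gives $Z_{r+1}\le n\kappa^2Z_{r+2}$.

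Now suppose that $m>r$. Given $|A|=r-1$ and $|B|=m$, let $y$ be the first point with $|B_{\le y}|-|A_{\le y}|=2$. Then $y\in B\setminus A$. The hybrid $H=H[y]$ has cost $1$, with $|H|=r+1$ and $|H^*|=m-1$. The triple $(H,H^*,y)$ determines $(A,B)$. Summing the inequality of Proposition 1 gives $Z_rZ_{m+1}\le n\kappa^2Z_{r+2}Z_m$. ∎

The next result is a discrete form of the classical mountain-climbing theorem. We include its short proof in the Appendix.

**Proposition 3.** *Let $a_{0:p}$ and $b_{0:q}$ be integer sequences whose consecutive terms differ by at most $1$. Suppose that $a_0=b_0$, that $a_p=b_q$, and that all terms lie between these two values. Then there is a walk through distinct pairs $(i,j)$ with $a_i=b_j$, from $(0,0)$ to $(p,q)$, in which each step changes each index by at most $1$.*

Two sets are *neighbours* if one arises from the other by moving a point to an adjacent vacant position. Suppose now that $|A|=|B|=k$. A hybrid $G$ is *good* if $|G|\in\{k-1,k\}$ and $|G^*|\le k+4$. It *covers* a $k$-set $X$ if one of the following holds, for some $y,y'\notin G$:
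$$X=G,\qquad X=G+y,\qquad X=G+y+y'-h\ \text{ with }h\in G,\ h+1\in X .$$
In each case, (3) gives $F(G)\le\kappa^6F(X)$.

**Theorem 4.** *Any two $k$-sets $A$ and $B$ are joined by a path of neighbouring $k$-sets, with at most $2n^3$ steps, on which every set is covered by a good hybrid of $A$ and $B$.*

*Proof.* We first describe two ways to connect hybrids, and then arrange them into a route.

*Step 1: moving a spare point.* Let $G$ be a good hybrid of size $k-1$, and let $y<y'$ be points outside $G$. We claim that $G+y$ and $G+y'$ are joined in $y'-y$ steps through sets covered by $G$. By subdividing at the vacant positions, we may assume that every point strictly between $y$ and $y'$ lies in $G$. The sets $G+y+y'-h$, for $h=y',y'-1,\dots,y$, then form the required path.

*Step 2: moving a cut.* Let $y_1<\dots<y_{N-1}$ enumerate the symmetric difference of $A$ and $B$, and put $y_0=0$ and $y_N=n$. Call a hybrid *aligned* if its cuts are among the $y_i$. An aligned hybrid has cost at most $3$, so it is good whenever its size is $k$ or $k-1$.

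Move one cut of an aligned hybrid from $y=y_i$ to $y'=y_{i\pm1}$, keeping the cuts in order. The sets $A$ and $B$ agree strictly between $y$ and $y'$. So the only possible changes to the hybrid are the loss of $y$ and the gain of $y'$.

Suppose that the two hybrids have size $k$ and are different. They then have the form $G+y$ and $G+y'$. Placing the cut at a point $v$ strictly between $y$ and $y'$ gives the hybrid $G\cup\{v\}$, of cost at most $4$. If no such $v$ lies in $G$, these hybrids are good and form a path. Otherwise some such $v$ lies in $A\cap B$. Then $G$ is itself a hybrid of cost at most $2$, and Step 1 applies. In both cases, at most $n$ steps are needed.

*Step 3: sizes.* Put $u_i\triangleq k+1-|H[y_i]|$. Then $u_0=u_N=1$, and $|u_{i+1}-u_i|\le1$ by Step 2. Let $l<l'$ be consecutive indices at which $u$ equals $1$. It suffices to join $H[y_l]$ to $H[y_{l'}]$ in at most $2n(l'-l)^2$ steps, because the differences $l'-l$ sum to $N\le n$. If $l'=l+1$, Step 2 does this. So assume that $l'\ge l+2$.

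Write $H(i,j)\triangleq H[y_i,y_j,y_{l'}]$. For $l\le i<j<l'$,
$$|H(i,j)|=k+1-u_i+u_j. \tag{4}$$
To see this, count the points on each side of $y_j$. Below $y_j$, the set agrees with $H[y_i]$ and has $k+1-u_i-|A_{\ge y_j}|$ points. Above $y_j$, it agrees with $H[y_{l'}]$ and has $k-|B_{\le y_j}|$ points. It also contains $y_j$. Since $y_j$ lies in exactly one of $A$ and $B$,
$$|A_{\ge y_j}|+|B_{\le y_j}|=|H[y_j]|=k+1-u_j,$$
and (4) follows. The same count works for $j=l'$ when $y_{l'}\in B\setminus A$.

*Step 4: synchronising two cuts.* Between $l$ and $l'$, the sequence $u$ stays on one side of $1$. We choose one list of values for $i$ and one for $j$.

- Suppose that $u\le0$ on $(l,l')$. Let $p$ be the first minimiser of $u$ there. Let $i$ range over $l,\dots,p-1$, and let $j$ range over $l'-1,l'-2,\dots,p$.
- Suppose that $u\ge2$ on $(l,l')$. Let $p$ be the last maximiser of $u$ there. Since $|H[y_{l'}]|>|H[y_{l'-1}]|$, the point $y_{l'}$ is gained in this move, so $y_{l'}\in B\setminus A$. Let $i$ range over $l,\dots,p$, and let $j$ range over $\ast,l',l'-1,\dots,p+1$. Here $\ast$ is an extra symbol, with $u_\ast\triangleq0$ and $H(i,\ast)\triangleq H[y_i]$. Equation (4) holds for $j=\ast$, and $H(i,l')=H(i,\ast)+y_{l'}$.

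In both cases, the sequences $(u_i)$ and $(u_j+1)$ satisfy the assumptions of Proposition 3. Along the resulting walk, $|H(i,j)|=k$ by (4).

Because $A$ and $B$ agree strictly between consecutive $y$'s, the first hybrid of the walk contains $H[y_l]$ and the last contains $H[y_{l'}]$. All four sets have size $k$, so both inclusions are equalities.

Consider one step of the walk. If it preserves the common height $u_i=u_j+1$, move the indices one at a time and use Step 2. If it changes the height, both indices move. By (4), one of the two moves, made alone, lowers the size to $k-1$. Make that move first. It deletes a point and gives a good hybrid, and the other move then adds a point. So Step 1 applies.

Each step of the walk therefore takes at most $2n$ steps of the path. The walk visits at most $(l'-l)^2$ pairs, which gives the required length. ∎

We can now prove the main theorem.

**Theorem 5.** *For all data satisfying (1), all $2\le m\le n$, and all $1\le r\le\min(m,n-2)$,*
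$$T_m\ \le\ Cn^9\kappa^{15}\sum_{i=0}^4\frac{Z_{m+i}}{Z_m}\ \le\ Cn^{21}\kappa^{31}(1+\mathrm{BF}_r)^4 .$$
*The same bounds, multiplied by $\chi$, hold for $C_P(\pi_m)$.*

*Proof.* Let $\zeta$ denote the sum. Proposition 2 gives $\zeta\le(1+n^3\kappa^4\mathrm{BF}_r)^4$, which proves the second inequality. The last claim is (2). It remains to prove the first inequality.

Put $k=m-1$. For each pair of $k$-sets $A,B$, let $\gamma_{AB}$ be the path of Theorem 4 with its loops erased. Fix a $k$-set $X$. If $X\in\gamma_{AB}$, choose a good hybrid $G$ that covers $X$. By Proposition 1, its cost is at most $4$, its complement satisfies $k\le|G^*|\le k+4$, and
$$F(A)F(B)\le\kappa^8F(G)F(G^*)\le\kappa^{14}F(X)F(G^*).$$
Given $X$, there are at most $3n^3$ choices of $G$ and at most $(n+1)^3$ choices of cuts. Together with $G^*$, these leave at most $4^3$ choices of $(A,B)$. Summing over $G^*$ gives
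$$\sum_{A,B:\ X\in\gamma_{AB}}\mu_m(A)\mu_m(B)\le Cn^6\kappa^{14}\zeta\,\mu_m(X). \tag{5}$$

For a function $f$, write $\bar f(S)=\int f\,d\pi_S$ and $v(S)=\mathrm{Var}_{\pi_S}f$. Neighbours $X$ and $X'$ differ in only two segments, say $(I\cup\{j\},J)$ and $(I,\{j\}\cup J)$. Let $\nu$ be the product measure with factors $\pi_{I\cup\{j\}}$ and $\pi_{\{j\}\cup J}$ in these two positions, and with the common factors elsewhere. By (1), $\nu\le\kappa\pi_X$ and $\nu\le\kappa\pi_{X'}$. Hence
$$\Big(\int f\,d\nu-\bar f(X)\Big)^2\le\int\big(f-\bar f(X)\big)^2d\nu\le\kappa\, v(X),$$
and likewise for $X'$. It follows that $|\bar f(X)-\bar f(X')|\le\sqrt{\kappa v(X)}+\sqrt{\kappa v(X')}$.

Summing along $\gamma_{AB}$ and applying Cauchy–Schwarz gives
$$\big(\bar f(A)-\bar f(B)\big)^2\le C\kappa n^3\sum_{X\in\gamma_{AB}}v(X).$$
Averaging over $A$ and $B$ and using (5), we get
$$\mathrm{Var}_{\mu_m}\bar f\le Cn^9\kappa^{15}\zeta\sum_X\mu_m(X)v(X).$$
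The claim follows because $\mathrm{Var}_{\pi_m}f=\mathrm{Var}_{\mu_m}\bar f+\sum_X\mu_m(X)v(X)$. ∎

### 2.1 Dependence on the number of segments

Theorem 5 gives a bound on the barriers that decays with $m$ for every data set. It also shows that high barriers are unlikely for data generated by the model.

**Theorem 6.** *Let $2\le m\le n-2$.*

1. *With $\Delta\triangleq\max_r\log(P_r/P_1)$, we have $T_m\le Cn^{21}\kappa^{31}e^{8\Delta/m}$.*
2. *If the data are drawn from the model with $r\le m$ segments, then $T_m\le Cn^{21}\kappa^{31}\delta^{-4}$ with probability at least $1-\delta$, for every $\delta\in(0,1)$. Here $\kappa$ is evaluated on the drawn data.*

*Proof.* The product of $\mathrm{BF}_r$ over the $\lceil m/2\rceil$ odd numbers $r\le m$ telescopes and is at most $e^\Delta$. So one factor is at most $e^{2\Delta/m}$, which gives the first claim. In the second claim, the data have density $P_r$, so $\mathbb E[\mathrm{BF}_r]\le1$. Markov's inequality completes the proof. ∎

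## 3 Hamiltonian Monte Carlo

We next turn the Poincaré inequality into a guarantee for a gradient-based sampler. In this section, we assume (1) and the following.

1. The space $\mathcal Z$ is $\mathbb R^d$, and $p$ is the standard Gaussian density.
2. Each $\log p_j$ is continuously differentiable, with $|\nabla\log p_j(z)|\le\kappa(1+|z|)$.

The sampler starts uniformly on $[-2,2]^{md}$, so it needs no preliminary estimate of the changepoints. At each iteration, it stays put with probability $1/2$. Otherwise it draws a standard Gaussian momentum, takes leapfrog steps of size $h$ for the potential $U=-\log\pi_m$, and applies the Metropolis test. The number of leapfrog steps is uniform on $\{1,\dots,L\}$, for any chosen $L\ge1$. The algorithm of Lim et al. computes $\nabla U$ from $\mathcal O(mn)$ evaluations of the $p_j$ and their gradients.

We use the following result of Lovász and Simonovits (1993, Corollary 1.5). Let $K$ be a lazy reversible kernel whose stationary law $\pi$ has no atoms. For $0<s<1/2$, put
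$$\Phi_s=\inf_{s<\pi(E)\le1/2}\frac{\int_EK(z,E^c)\,d\pi(z)}{\pi(E)-s}.$$
If the initial law is at most $M\pi$, then the total variation error after $t$ steps is at most $Ms+M(1-\Phi_s^2/2)^t$.

**Theorem 7.** *Let $\Gamma\ge\max(1,C_P(\pi_m))$ and $0<\eta<1$. There is a step size $h$ for which the sampler is within total variation distance $\eta$ of $\pi_m$ after*
$$L^2\Gamma^2\big(n\kappa d\log(e\Gamma/\eta)\big)^{C}$$
*iterations. In particular, this number is polynomial in $n,d,\kappa,\chi,L,\log(1/\eta)$ and $\mathrm{BF}_r$, for every $r$ allowed in Theorem 5.*

*Proof.* Write $\pi=\pi_m$ and $N=n\kappa d$. The vector $\nabla U$ is a convex combination of the vectors $-\nabla\log\pi_S$. Also, (1) gives $\pi\le\kappa^mp^{\otimes m}$. Hence
$$|\nabla U(z)|\le2n\kappa(1+|z|),\qquad \pi(|z|>R)\le\kappa^m2^{md/2}e^{-R^2/4}\le e^{2N-R^2/4}. \tag{6}$$
The ball of radius $4\sqrt N$ contains the initial cube and at least half of the mass of $\pi$. By the gradient bound, $\pi\ge\exp(-N^C)$ on this ball. So we may take $M=\exp(N^C)$.

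Put $s=\eta/(2M)$ and $h=c_0/(n\kappa R\sqrt{md})$, where $c_0$ is a small absolute constant. By (6), there is a radius $1\le R\le N^C\log(e\Gamma/\eta)$ such that
$$\pi(|z|>R)\le sh^2/(64\Gamma). \tag{7}$$

Let $K_1$ be the Metropolis kernel with one leapfrog step. From position $z$ and momentum $v$, it proposes
$$z'=z+hv-\tfrac{h^2}2\nabla U(z),\qquad v'=v-\tfrac h2\big(\nabla U(z)+\nabla U(z')\big).$$
Let $|z|\le R$. With probability at least $0.99$, we have $|v|\le10\sqrt{md}$. In that case $|z'-z|\le11h\sqrt{md}\le1$. Since $|\nabla U|\le6n\kappa R$ on the ball of radius $R+1$, both $U$ and $|v|^2/2$ then change by $\mathcal O(c_0)$. For small $c_0$, the rejection probability is therefore at most $0.02$.

If two points of the ball of radius $R$ are within distance $h/2$, their proposal means are within distance $h$. Their proposal laws are then within total variation distance $0.4$, and their $K_1$-laws are within distance $0.44$.

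Now let $s<\pi(E)\le1/2$, and define
$$E_1=\{z\in E:\ |z|\le R,\ K_1(z,E^c)<\tfrac14\},\qquad E_2=\{z\notin E:\ |z|\le R,\ K_1(z,E)<\tfrac14\}.$$
Let $E_3$ be the complement of $E_1\cup E_2$. By the previous paragraph, $E_1$ and $E_2$ are at least $h/2$ apart. We claim that
$$\pi(E_3)\ge h^2\pi(E)/(32\Gamma).$$
If $\pi(E_1)\le\pi(E)/2$ or $\pi(E_2)\le1/4$, then $\pi(E_3)\ge\pi(E)/2$, which is stronger. Otherwise, apply the Poincaré inequality to $\min\{1,2\,\mathrm{dist}(z,E_1)/h\}$. This gives $\pi(E_1)\pi(E_2)\le4\Gamma\pi(E_3)/h^2$, and the claim follows.

By reversibility and (7),
$$\int_EK_1(z,E^c)\,d\pi\ \ge\ \tfrac18\big(\pi(E_3)-\pi(|z|>R)\big)\ \ge\ \frac{h^2\pi(E)}{512\,\Gamma}.$$
The sampler uses $K_1$ with probability $1/(2L)$, so $\Phi_s\ge h^2/(1024L\Gamma)$. Thus $\lceil2\Phi_s^{-2}\log(2M/\eta)\rceil$ iterations suffice. ∎

## 4 Sharp Rates for Gaussian Data

We now specialise to the Gaussian mean model:
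$$p=\mathrm{Normal}(0,1),\qquad p_j(z)=\mathrm{Normal}(x_j\mid z,1),\qquad w_t=1.$$
The data are $x_j=\theta_j+\xi_j$, where $\theta\in[-1,1]^n$ is an arbitrary fixed signal and the $\xi_j$ are independent standard Gaussians. We address two questions.

- **Q1 (Sufficiency).** How large must $m$ be to guarantee rapid mixing for $\theta$?
- **Q2 (Necessity).** How high can the barriers be when $m$ is smaller?

A bar with subscript $I$ denotes an average over $I$. Let
$$\rho(I)\triangleq\min_{a\in\mathbb R}\sum_{j\in I}(\theta_j-a)^2 .$$
This quantity is monotone under inclusion, and splitting an interval does not increase the total $\rho$. Let $\mathrm{err}_r$ be the minimum of $\sum_i\rho(J_i)$ over partitions of $\{1,\dots,n\}$ into $r$ intervals.

Let $\mathcal E$ be the event that every interval $I$ satisfies
$$\Big|\sum_{j\in I}\xi_j\Big|\le\sqrt{8|I|\log n},\qquad\Big|\sum_{j\in I}\xi_j(\theta_j-\bar\theta_I)\Big|\le\sqrt{8\rho(I)\log n}.$$
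A union bound gives $P(\mathcal E)\ge1-1/n$. On $\mathcal E$, the Appendix shows that we may take $\kappa\le n^C$ and $\chi\le1$, and that the assumptions of §3 hold.

Gaussian integration gives
$$-\log g(I)=\frac{|I|}2\log2\pi+\frac12\sum_{j\in I}(x_j-\bar x_I)^2+\frac12\log(|I|+1)+\frac{|I|\,\bar x_I^2}{2(|I|+1)}. \tag{8}$$
Put $\psi(I)\triangleq-\log g(I)-\frac12\sum_{j\in I}(\xi_j^2+\log2\pi)$. Up to a factor independent of $S$, which we drop, $F(S)=\exp(-\sum_i\psi(I_i))$. Expanding the square in (8) shows that, on $\mathcal E$,
$$|\psi(I)-\rho(I)/2|\le\sqrt{8\rho(I)\log n}+C\log n. \tag{9}$$
In particular, for an absolute constant $C_0$,
$$\rho(I)/4-C_0\log n\le\psi(I)\le\rho(I)+C_0\log n. \tag{10}$$

**Results for Q1.** Applying (10) to every segment would lose a factor $n^{\mathcal O(m)}$. We avoid this loss by removing a changepoint within a single, carefully chosen window.

**Proposition 8.** *On $\mathcal E$, for all $1\le r\le m\le n$,*
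$$Z_{m+1}\le Z_m\exp\Big(C\log n+\frac{C\,\mathrm{err}_r}{m+1-r}\Big).$$
*The same holds with any subinterval in place of $\{1,\dots,n\}$.*

*Proof.* We first note a gluing inequality. For intervals $I,J$ with $|I\cap J|\ge|I|/2$,
$$\rho(I\cup J)\le\rho(J)+\rho(I)+|I|(\bar\theta_I-\bar\theta_J)^2\le5\big(\rho(I)+\rho(J)\big). \tag{11}$$
The second step uses $|I\cap J|(\bar\theta_I-\bar\theta_J)^2\le2\rho(I)+2\rho(J)$.

Let $J_1,\dots,J_r$ attain $\mathrm{err}_r$, and let $S^\circ$ be their set of changepoints. Put $\eta=\mathrm{err}_r/(m+1-r)$ and $\Lambda=C_1(\log n+\eta)$, where $C_1=\max(200,8C_0+8)$.

Take a set $S$ with segments $I_1,\dots,I_{m+1}$. Let $t_i$ be the midpoint of $I_i$, rounded down. Call $i$ *light* if $\rho(I_i)\le\Lambda$, and *heavy* otherwise. Add two light indices $0$ and $m+2$, with empty segments and with $t_0=1$ and $t_{m+2}=n$.

Each pair $i<i'$ of consecutive light indices gives a window $O=[t_i,t_{i'}]$. There are $b=i'-i-1$ heavy indices between them. Define
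$$s_O=|S\cap[t_i,t_{i'})|-|S^\circ\cap[t_i,t_{i'})|,\qquad e_O=\sum_l\rho(J_l\cap O).$$
Then $s_O\le b+1$ and $\sum_Os_O=m+1-r$. Every time step lies in at most two windows, so $\sum_Oe_O\le2\,\mathrm{err}_r$. Hence some window satisfies
$$s_O\ge1,\qquad e_O\le2\eta s_O\le2\eta(b+1).$$
Fix such a window.

Replace the points of $S$ in $[t_i,t_{i'})$ by those of $S^\circ$. The segments $I_i,\dots,I_{i'}$ are thereby replaced by the non-empty pieces $J_l\cap O$, with the first piece extended to the left end of $I_i$ and the last piece extended to the right end of $I_{i'}$.

The first piece either lies inside $I_i$ or contains at least half of $I_i$. So its extension is controlled by monotonicity or by (11). The same applies next to the last piece and $I_{i'}$. The new segments therefore have total $\rho$ at most $25(e_O+2\Lambda)$.

Now restore $s_O-1$ of the deleted points. This does not increase the total $\rho$, and it gives a set $S'$ with exactly $m$ segments. At most $b+2$ old segments, of which $b$ are heavy, have been replaced by at most $b+1$ new ones. By (10),
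$$\log\frac{F(S)}{F(S')}\le50\eta(b+1)+50\Lambda-\frac{b\Lambda}4+(2b+3)C_0\log n\le51\Lambda-2b\log n .$$

Given $S'$ and $b$, the set $S$ is determined by the two ends of the window and at most $b+1$ further points. This leaves at most $n^{b+3}$ possibilities. Therefore
$$Z_{m+1}\le Z_m\,e^{51\Lambda}\sum_{b\ge0}n^{3-b}\le2n^3e^{51\Lambda}Z_m .$$
The only property of the data that we used is (10), so the argument applies to subintervals too. ∎

**Theorem 9.** *For every $\theta\in[-1,1]^n$, with probability at least $1-1/n$, the following holds for all $2\le m\le n$:*
$$C_P(\pi_m)\le T_m\le n^C\exp\Big(C\min_{r\le m}\frac{\mathrm{err}_r}{m+1-r}\Big).$$
*The number of HMC iterations in Theorem 7 obeys a bound of the same form, multiplied by $L^2\log^C(e/\eta)$.*

*Proof.* Apply Proposition 8 up to four times to bound the sum in Theorem 5. Then use (2) and Theorem 7. ∎

**Results for Q2.** The next theorem shows that a deficit of one segment can already produce the largest possible barrier.

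**Theorem 10.** *Let $2\le m<n$ and $0<\alpha\le1$ satisfy $n\alpha^2/m\ge C\log n$. There is a signal $\theta\in[0,\alpha]^n$ with $m+1$ constant pieces such that, with probability at least $1-1/n$,*
$$T_m\ge C_P(\pi_m)\ge\exp(c\,n\alpha^2/m),\qquad\text{while}\qquad T_{m'}\le n^C\ \text{ for all }m<m'\le n.$$

*Proof.* We work on $\mathcal E$. The claim about $m'$ follows from Theorem 9.

Put $\varepsilon=10^{-3}$, $\ell=\lfloor n/(m+1)\rfloor$, $a=\alpha/K$ and $D=\ell a^2$. The absolute constant $K\ge1$ is fixed in Step 1. After that, we take the constant in the hypothesis large enough that $D/\log n$, and hence $\ell$, exceeds any required constant.

The signal has $m+1$ blocks of length $\ell$, with the remainder appended to the last block. The levels of the blocks are
$$0,\ a,\ 0,\ \alpha,\ 0,\ \alpha,\ 0,\ \dots$$
There are two small jumps, at $\ell$ and $2\ell$, and $m-2$ large jumps, at $3\ell,\dots,m\ell$. We show that the large jumps use all changepoints but one, and that the remaining changepoint has to choose between the small jumps.

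*Step 1: the large jumps are used.* Let $\ell_0=\lfloor\varepsilon\ell\rfloor\ge\varepsilon\ell/2$. Call $S$ *anchored* if it has a point within distance $\ell_0$ of every large jump.

Suppose that $S$ has no such point for the jump at $t$. Adding $t-\ell_0$ and $t+\ell_0$ reduces $F$ by a factor of at most $\kappa^4$. The segment between them has $\rho=\ell_0\alpha^2/2$, and its two halves have $\rho=0$. So (10) gives
$$F(S)\le n^Ce^{-\varepsilon K^2D/16}F\big(S\cup\{t-\ell_0,t,t+\ell_0\}\big).$$
Merging the first two blocks shows that $\mathrm{err}_m\le D/2$. By Proposition 8, $Z_{m+3}\le n^Ce^{CD}Z_m$. These constants do not depend on $K$. Summing over $S$ and $t$, and taking $K$ large, we get
$$\mu_m(S\text{ is not anchored})\le e^{-D}.$$

*Step 2: two modes.* If $m\ge3$, put $t^\ast=3\ell$, and let $Y$ be the sum of $\exp(-\sum\psi)$ over partitions of $(t^\ast,n]$ into $m-2$ intervals. If $m=2$, put $t^\ast=n$ and $Y=1$.

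Let $S$ be anchored. Split it at $t^\ast$ if necessary. This operation is injective and reduces $F$ by a factor of at most $\kappa^2$. The prefix $(0,t^\ast]$ now has at most three segments. For $m\ge3$, the suffix has between $m-2$ and $m$ segments. The signal has $m-2$ pieces on the suffix, so Proposition 8 bounds the total weight of these suffixes by $n^CY$.

Splitting $(0,3\ell]$ at the single point $u\ell$ gives total $\rho$ equal to $q(u)D$, where $q(u)=q(3-u)$ and
$$q(u)=\frac{2-u}{3-u}\ \text{ on }[0,1],\qquad q(u)=\frac{u-1}u+\frac{2-u}{3-u}\ \text{ on }[1,2].$$
The function $q$ is decreasing on $[0,1]$ and concave on $[1,2]$. Its minimum is $q(1)=q(2)=1/2$. It is at least $11/21$ whenever $u$ is at distance at least $1/10$ from both $1$ and $2$.

An anchored set has at most one point below $3\ell-\ell_0$. Extending an interval of the prefix by at most $\ell_0$ steps raises its $\rho$ by at most $\varepsilon D$. So the segments of the prefix have total $\rho$ at least $\big(q(\min(\tau_1/\ell,3))-\varepsilon\big)D$. Every interval of the prefix has $\rho\le D$, so the errors in (9) are an arbitrarily small multiple of $D$.

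For $i=1,2$, let $\mathcal M_i=\{S:|\tau_1-i\ell|\le\ell/10\}$. There are at most $n^2$ prefixes, so
$$\sum_{S\text{ anchored}}F(S)\le Ye^{-D/4+\varepsilon D},\qquad\sum_{S\text{ anchored},\ S\notin\mathcal M_1\cup\mathcal M_2}F(S)\le Ye^{-11D/42+\varepsilon D}.$$
Considering only the sets with $\tau_1=i\ell$ and $\tau_2=t^\ast$ gives $\sum_{S\in\mathcal M_i}F(S)\ge Ye^{-D/4-\varepsilon D}$. (For $m=2$, the appended remainder adds at most $2$ to $\rho$.) Combining these bounds with Step 1, we get
$$\mu_m(\mathcal M_i)\ge\tfrac12e^{-2\varepsilon D},\qquad 1-\mu_m(\mathcal M_1\cup\mathcal M_2)\le e^{-D}+e^{-D/84+2\varepsilon D}\le2e^{-9\varepsilon D}. \tag{12}$$

*Step 3: a test function.* Given $S$, the parameter $z_1$ is Gaussian with mean $\tau_1\bar x_{I_1}/(\tau_1+1)$ and variance $1/(\tau_1+1)$. We have $\bar\theta_{I_1}\le a/11$ on $\mathcal M_1$ and $\bar\theta_{I_1}\ge9a/19$ on $\mathcal M_2$. On both sets, $|\bar\xi_{I_1}|\le3a\sqrt{\log n/D}$. So the mean of $z_1$ is at most $0.1a$ on $\mathcal M_1$ and at least $0.45a$ on $\mathcal M_2$. Its variance is at most $1/(0.9\ell)$.

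Let $f$ equal $0$ for $z_1\le0.25a$ and $1$ for $z_1\ge0.3a$, and let it be linear in between. By the Gaussian tail bound, $\pi_S(f=i-1)\ge1-e^{-D/100}$ for $S\in\mathcal M_i$. Hence (12) gives
$$\mathrm{Var}_{\pi_m}f\ge\pi_m(f=0)\,\pi_m(f=1)\ge\tfrac1{16}e^{-4\varepsilon D},\qquad\int|\nabla f|^2d\pi_m\le\frac{1200}{a^2}e^{-9\varepsilon D}.$$
Since $a^2\ge1/n$, it follows that $C_P(\pi_m)\ge e^{4\varepsilon D}$. Finally, $D\ge n\alpha^2/(3K^2m)$. ∎

Theorems 9 and 10 match on the following classes of signals in $[-1,1]^n$. Each upper bound holds for every signal in the class, with an additive term $\mathcal O(\log n)$. Each lower bound holds for some signal in the class, whenever the displayed rate is at least $C\log n$.

| Signal class | Worst-case $\log C_P(\pi_m)$ and $\log T_m$ |
|---|---|
| At most $m$ constant pieces | $\mathcal O(\log n)$ |
| $m+1$ constant pieces | $\Theta(n/m)$ |
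| All signals | $\Theta(n/m)$ |
| Total variation at most $V$, where $V\le m$ | $\Theta(nV^2/m^3)$ |

The first three rows use $\mathrm{err}_m=0$ or $\mathrm{err}_1\le n$, together with $\alpha=1$ in Theorem 10. For the last row, dividing the cumulative variation into $r$ equal ranges gives $\mathrm{err}_r\le nV^2/r^2$. We then take $r=\lceil m/2\rceil$ in Theorem 9 and $\alpha=V/m$ in Theorem 10.

For fixed $V$, worst-case polynomial mixing therefore begins at $m\asymp(nV^2/\log n)^{1/3}$. This is also the order at which the approximation error $nV^2/m^2$ balances the usual complexity penalty $m\log n$.

## 5 Related Work and Conclusion

**Related work.** The question studied here comes from the remark that closes the experiments of Lim et al. (2020). Luong, Rozenholc and Nuel (2012) give related $\mathcal O(mn)$ recursions, and block Gibbs sampling for changepoint models goes back to Chib (1998). When the integrals $g(I)$ are available, Fearnhead (2006) samples the posterior exactly in polynomial time. Our contribution is therefore about the shape of the posterior and the behaviour of general-purpose samplers on it. HMC, in particular, never evaluates these integrals.

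Trapping in local modes remains a reported problem for changepoint samplers (Wang, Thomas and Jauch 2026). Zhou et al. (2022) suggest drift conditions as a possible way to analyse such samplers. We know of no earlier polynomial mixing bound for the posterior with a prescribed and growing number of segments. The nearest positive results concern variable selection (Yang, Wainwright and Jordan 2016) and Bayesian CART (Kim and Ročková 2023). They use signal conditions under which the posterior concentrates on one model, whereas Theorem 5 needs none.

Related effects have been proved for other models. Woodard and Rosenthal (2013) show slow mixing in motif discovery when the data contain more motifs than the model. Tiwary, Jhajharia and Banerjee (2026) show that width improves the Poincaré constant of Bayesian neural networks. Kumar et al. (2026) give a polynomial-time sampler for Gaussian mixtures that first localises the posterior with an estimator.

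Several of our tools are borrowed.

- Encoding a path by a complementary object, and bounding congestion by a ratio of partition functions, is the method of Jerrum and Sinclair (1989).
- Proposition 2 resembles the path-exchange argument of Aggarwal, Schieber and Tokuyama (1994).
- Step 1 of Theorem 4 is an elementary moving-particle argument, of the kind used for exclusion processes (Quastel 2003).
- For mountain climbing and its parity proof, see Whittaker (1966) and Goodman, Pach and Yap (1989).
- The passage from mixture components to the mixture follows Madras and Randall (2002) and Ge, Lee and Risteski (2018). Qin (2026) gives recent general results of this kind.
- The conductance argument in §3 follows the scheme of Dwivedi et al. (2019).

The new ingredients are the size-preserving route of Theorem 4, the resulting Bayes-factor bound, and the matching estimates of §4.

**Conclusion.** Barriers in a marginalised changepoint posterior are controlled by the evidence for two more changepoints. In the Gaussian mean model, this gives polynomial mixing from the true number of segments onwards, and worst-case barriers of known order below it.

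The results have limits. The polynomial exponents are large, and we have not optimised them. Theorem 7 concerns Metropolis-adjusted HMC with a small step size, and does not cover the No-U-Turn Sampler. Theorem 10 gives lower bounds for the Langevin diffusion and the Gibbs sampler, but not for HMC with arbitrarily large steps.

## References

Aggarwal, A.; Schieber, B.; and Tokuyama, T. 1994. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry* 12.

Chib, S. 1998. Estimation and comparison of multiple change-point models. *Journal of Econometrics* 86.

Dwivedi, R.; Chen, Y.; Wainwright, M. J.; and Yu, B. 2019. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR* 20.

Fearnhead, P. 2006. Exact and efficient Bayesian inference for multiple changepoint problems. *Statistics and Computing* 16.

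Ge, R.; Lee, H.; and Risteski, A. 2018. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.

Goodman, J. E.; Pach, J.; and Yap, C. K. 1989. Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly* 96.

Jerrum, M., and Sinclair, A. 1989. Approximating the permanent. *SIAM Journal on Computing* 18.

Kannan, R.; Lovász, L.; and Simonovits, M. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13.

Kim, J., and Ročková, V. 2023. On mixing rates for Bayesian CART. arXiv:2306.00126.

Kumar, S.; Sarkar, P.; Tian, K.; and Zhu, Y. 2026. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.

Lim, H.; Che, G.; Lee, W.; and Yang, H. 2020. Differentiable algorithm for marginalising changepoints. In *AAAI*. arXiv:1911.09839.

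Lovász, L., and Simonovits, M. 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4.

Luong, T. M.; Rozenholc, Y.; and Nuel, G. 2012. Fast estimation of posterior probabilities in change-point models through a constrained hidden Markov model. arXiv:1203.4394.

Madras, N., and Randall, D. 2002. Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability* 12.

Qin, Q. 2026. Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness. arXiv:2611.20513.

Quastel, J. 2003. Comparison inequality and two block estimate for inhomogeneous Bernoulli measures. arXiv:math/0303132.

Tiwary, N.; Jhajharia, M.; and Banerjee, A. 2026. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.

Wang, Y.; Thomas, A. M.; and Jauch, M. 2026. A generalized Bayesian approach to multiple changepoint analysis. arXiv:2603.25668.

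Whittaker, J. V. 1966. A mountain-climbing problem. *Canadian Journal of Mathematics* 18.

Woodard, D. B., and Rosenthal, J. S. 2013. Convergence rate of Markov chain methods for genomic motif discovery. *Annals of Statistics* 41.

Yang, Y.; Wainwright, M. J.; and Jordan, M. I. 2016. On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44.

Zhou, Q.; Yang, J.; Vats, D.; Roberts, G. O.; and Rosenthal, J. S. 2022. Dimension-free mixing for high-dimensional Bayesian variable selection. *JRSS B* 84.

## A Appendix

### A.1 Proof of Proposition 3

If $a_0=a_p$, both sequences are constant and the claim is clear. Otherwise, contract every run of equal terms to a single term. A walk for the contracted sequences lifts to the original sequences, because we can move along a run without changing height. So we may assume that consecutive terms differ by exactly $1$.

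Form a graph on the pairs $(i,j)$ with $a_i=b_j$, joining two pairs when both indices differ by $1$. Suppose that $i$ has $\alpha_+$ higher and $\alpha_-$ lower neighbours in its sequence, and define $\beta_\pm$ similarly for $j$. The degree of $(i,j)$ is $\alpha_+\beta_++\alpha_-\beta_-$.

- If both indices are interior, then $\alpha_++\alpha_-=\beta_++\beta_-=2$, so the degree is even.
- If exactly one index is an endpoint, the common height is extreme, so the degree is $2$.
- The remaining vertices are $(0,0)$ and $(p,q)$, and each has degree $1$.

Every connected component has an even number of vertices of odd degree. So $(0,0)$ and $(p,q)$ are connected. Lifting a path between them and erasing its loops gives the required walk. ∎

### A.2 The constants $\kappa$ and $\chi$ in Gaussian models

Let $R=\max_j|x_j|$ and $w_t=1$.

**Unknown means.** Consider the model of §4. By (8),
$$\sup L_I/g(I)\le\sqrt{n+1}\,e^{R^2/2}.$$
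The ratio $g(I\cup\{j\})/g(I)$ is a Gaussian density evaluated at $x_j$, with mean in $[-R,R]$ and variance in $[1,2]$. It is therefore at least $(4\pi)^{-1/2}e^{-2R^2}$, while $\sup p_j=(2\pi)^{-1/2}$. So $\kappa=\sqrt{n+1}\,e^{2R^2}$ satisfies (1). It also satisfies the gradient condition of §3. Each $\pi_I$ is Gaussian with variance at most $1$, so $\chi\le1$. On $\mathcal E$, we have $R\le1+\sqrt{8\log n}$, and hence $\kappa\le n^C$.

**Unknown means and variances.** Lim et al. use $z=(\mu,\sigma)$ with a normal prior on $\mu$ and a log-normal prior on $\sigma$. Their likelihood is unbounded as $\sigma\to0$, so (1) requires a truncation. Restrict the prior to a fixed compact rectangle in $\{\sigma>0\}$, and suppose that $R=\mathcal O(\sqrt{\log n})$. The constants below depend on the rectangle and the prior.

Each $\log p_j$ is $\mathcal O(\log n)$-Lipschitz on the rectangle. Integrating $L_I$ within distance $1/(n\log n)$ of its maximiser gives the first condition of (1) with $\kappa=n^{\mathcal O(1)}$. The second condition holds because $p_j$ varies by a factor $n^{\mathcal O(1)}$.

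The map $(\mu,\sigma)\mapsto(\mu/\sigma,1/\sigma)$ sends the rectangle to a convex trapezium, on which $L_I$ is log-concave. A log-concave probability measure on a convex set of diameter $D$ has Poincaré constant at most $CD^2$ (Kannan, Lovász and Simonovits 1995, combined with Cheeger's inequality). The map is bi-Lipschitz, and the prior density and the Jacobian are bounded above and below. These change the Poincaré constant by a bounded factor, so $\chi=\mathcal O(1)$. Theorems 5 and 6 therefore apply to the truncated model with prefactors polynomial in $n$.
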